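# A Two-Thirds Law for Relative-Frequency Diagnostics in Bayesian Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conjugate Bayesian clustering, the posterior weight of an allocation is known up to a constant. Asgharian, Lysy and Partovi Nia use these weights to check the relative frequencies of the states visited by one Markov chain Monte Carlo (MCMC) run. We determine, up to logarithmic factors, how short the run can be for any such check. We require a fixed false-alarm level for every Markov chain that preserves the posterior, however slowly it mixes. We require power against samplers that mix in $\tau$ steps to a distribution whose relative frequencies are wrong by a fixed amount. If every 50% credible set has at least $M$ states, no diagnostic succeeds in $o(\tau M^{2/3})$ iterations. Conversely, we construct one that needs $\tau M^{2/3}(\log M)^{O(1)}$ iterations whenever the faulty sampler puts nearly all its mass on $M$ states. It needs no normalizing constant, reversibility or restarts, although its logarithmic factors are too large for practical use. The order of the visits is essential: for a large uniform target, visit counts alone give essentially no worst-case power at any run length.

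*Keywords:* Bayesian clustering, Markov chain Monte Carlo, relative frequency, distribution testing, Green function.

## 1. Introduction

Bayesian clustering describes uncertainty about the grouping of $N$ observations by a posterior distribution on allocations. There are far too many allocations to enumerate, so the posterior is usually explored by MCMC. When the groups overlap, even the plausible allocations are exponentially numerous, and a run visits only a small fraction of them.

Following an idea of Zellner and Min [15], Asgharian, Lysy and Partovi Nia [1] check such a run by comparing visit frequencies with unnormalized posterior weights. Their regenerative Hotelling statistic monitors $K$ states of high probability. It has a $\chi^2_{K-1}$ limit when a fixed correct chain is run indefinitely. One would like to improve this in two ways: the level should hold for finite runs of slow chains, and the check should cover the bulk of the posterior. We ask how long a run these improvements require.

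For independent draws, much is known. Testing uniformity on $M$ known states takes order $M^{1/2}$ draws [12]. Batu and Canonne [2] showed that order $M^{2/3}$ draws are necessary and sufficient when the support is unknown, and Diakonikolas, Kane and Stewart [6] found the sharp dependence on the accuracy. Thinning transfers these tests to MCMC only if the correct sampler is assumed to mix quickly, which is the assumption a diagnostic ought to avoid.

Several tests allow for dependence. Identity tests [3, 5, 14] compare a chain with a specified transition matrix, using runs at least linear in the number of states. The test in [4] asks whether a given state is an outlier for a reversible chain, and the unit tests in [8] simulate from the generative model. The closest formulation to ours is that of Sethi et al. [13], who test whether a kernel preserves a given normalized target. Their procedure is optimal for a fixed chain as the level tends to zero. For a uniform target on $M$ states, however, it cannot reject before $M(M-1)/\log M$ iterations (Section 4).

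In this paper we show that the optimal exponent is $2/3$ when the faulty sampler is assumed to mix and the correct sampler is unrestricted. The lower bound holds for each sufficiently diffuse posterior, and adapts the moment matching of [2, 6]. The main new result is the matching construction, which shows that arbitrary Markov dependence under the null hypothesis costs only logarithmic factors. To our knowledge, no earlier test of this null hypothesis has a sublinear run length. We also show by example that no test based on visit counts, as the tests for independent draws are, can serve this purpose.

Section 2 describes the setting, and Section 3 states the bounds and defines the diagnostic. Section 4 compares it with earlier procedures, and Section 5 lists open questions. Proofs are in the appendices.

## 2. Bayesian Clustering

Let $S$ be the finite set of allocations of the data $\boldsymbol y$. With conjugate priors the cluster parameters can be integrated out, so the weight
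$$\pi_x=p(\boldsymbol y\mid x)\,p(x)>0$$
can be evaluated for each $x\in S$. The posterior, or *target*, is $\Pi_x=\pi_x/\sum_{x'}\pi_{x'}$, and the denominator is unknown. We use no other feature of the clustering model. The results therefore apply to any positive weights on a finite set.

## 3. Run Length of a Diagnostic

### 3.1. Preliminaries

A *sampler* is a time-homogeneous Markov chain $X_0,X_1,\dots$ on $S$, with kernel $P$ and any initial distribution. It is *correct* if $\Pi P=\Pi$. A *diagnostic of length $T$* is a possibly randomized rule that reads $X_1,\dots,X_T$ and decides whether to flag the run. It has *level $\alpha$* if it flags every correct sampler with probability at most $\alpha$. This is the finite-run form of the asymptotic calibration in [1].

Let $\tau\ge1$ be an integer and $0<\varepsilon\le1/2$. A sampler with stationary distribution $\mu$ is *$(\tau,\varepsilon)$-distorted* if
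$$\max_x\|P^\tau(x,\cdot)-\mu\|_{\rm TV}\le\tfrac14
\qquad\text{and}\qquad
\Pr\{f(X)\ge(1+\varepsilon)f(X')\}\ge\varepsilon. \tag{1}$$
Here $f(x)=\mu_x/\pi_x$, and $X,X'$ are independent draws from $\mu$.

The ratios $f(x)$ are the quantities compared by the Hotelling statistic. A sampler that merely misses part of the space has constant $f$ on its support, so it is not distorted. As [1] explains, relative frequencies cannot reveal that kind of failure.

Put $\delta=\varepsilon^3/2000$. A distorted sampler has *size at most $M$* if $\mu(S_0)\ge1-\delta$ for some set $S_0$ of at most $M$ states. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

### 3.2. Lower Bounds

The diagnostics in this subsection may know $\Pi$ completely.

**Theorem 3.1.** *Let $M\ge400$, and suppose that the states with $\Pi_x\le1/M$ have total probability at least $1/2$. For every $\tau$ and every level-$\alpha$ diagnostic of length $T$, there is a reversible $(\tau,1/75)$-distorted sampler, with $\Pi/3\le\mu\le3\Pi$, that is flagged with probability at most*
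$$\alpha+C\,\frac{(T/\tau)^3}{M^2}+\frac C{\sqrt M}.$$
*This remains true if the level is required only for irreducible, aperiodic, reversible samplers.*

The hypothesis holds if every set of posterior probability at least $1/2$ has at least $M$ states, because fewer than $M$ states can have $\Pi_x>1/M$.

The next result shows that a slow correct sampler can reproduce the histogram of a faulty one, however long the run.

**Proposition 3.2.** *Let $\Pi$ be uniform on $M\ge400$ states. Suppose that a level-$\alpha$ diagnostic, of any length, depends only on the number of visits to each state. Then some $(1,1/75)$-distorted sampler with independent draws is flagged with probability at most $\alpha+C/\sqrt M$.*

### 3.3. Diagnostic Tool

A state that has been seen before is likely to be one that a faulty sampler overweights. After thinning, its successor in the run is a typical state. The diagnostic therefore asks whether repeated states are visited more often in the future than their successors are, at equal weight.

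Fix $\tau$, an integer $M\ge2$, and $\alpha,\varepsilon\in(0,1/2]$. For a large absolute constant $C_0$, set
$$L=\lceil C_0\alpha^{-2}\varepsilon^{-6}\log M\rceil,\qquad \bar M=\max(M,L^{22}),$$
$$n=\lceil L^7\bar M^{2/3}\rceil,\qquad k=L^{16},\qquad \lambda=1-L/n.$$

Retain every $(\tau L)$th iteration. The first $\lceil\delta^{-1}\log(2/\alpha)\rceil$ retained states form a pilot. The *scales* are the numbers $\theta=2^{-j}\pi_x$, where $x$ is a pilot state and $0\le j\le\lceil\log_2(\bar M/\delta)\rceil$. For each scale, apply the following test to the remaining retained states. Flag the run if any scale does so.

As in the reduction from identity to uniformity testing [9], split each state $x$ into *cells* $(x,j)$, $0\le j<\pi_x/\theta$, with weights
$$w_{(x,j)}=\min(1,\pi_x/\theta-j).$$
A cell is *full* if its weight is $1$. Independently replace each retained state by one of its cells, chosen with probability proportional to $w$. Process the sequence of cells as follows.

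1. Let $B$ be the set of cells seen in the first $n$ steps.

2. Divide the next $2n$ steps into $n$ consecutive pairs. Keep a pair if its first cell is in $B$ and its second is full and not in $B$. Write the kept pairs, in order, as $(a_1,b_1),\dots,(a_m,b_m)$. Call the $b_i$ *controls*.

3. Divide the following steps into blocks $0,1,\dots,k$ of length $2n$. In each block, a *trial* $Z_0,\dots,Z_{n-1}$ begins at the first visit to $B$ in the first half of the block, if there is one. For each trial compute
$$V(y)=\sum_{t=0}^{n-1}\lambda^t\,\mathbb I(Z_t=y),\qquad H=\sum_iV(a_i),\qquad H'=\sum_iV(b_i).$$
Let $D$ be twice the value of $H$ in trial $0$. Call a later trial *regular* if
$$H\le D,\quad H'\le D,\quad V(a_i)\le D/L^6\ \text{ for all } i,\quad \#\{i:V(b_i)>0\}\le LD. \tag{2}$$

4. Flag the run if all three of the following conditions hold.
   - (a) Trial $0$ exists, $D\ge L^3$, and no control occurs more than $L$ times in Step 2 and block $0$ together.
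   - (b) Trials $1,\dots,k$ exist and are regular.
   - (c) The sum of $H-H'$ over these $k$ trials is at least $kD/\sqrt L$.

The procedure uses only the weights of visited states and the knowledge of which visits are to the same state.

**Theorem 3.3.** *This diagnostic has length at most $\tau M^{2/3}L^{40}$. For every target it has level $\alpha$, and it flags every $(\tau,\varepsilon)$-distorted sampler of size at most $M$ with probability at least $1-\alpha$.*

The two theorems determine the exponential growth of the run length whenever the log-posterior concentrates.

**Corollary 3.4.** *Consider targets $\Pi^{(N)}$ and numbers $h_N\to\infty$ such that $-h_N^{-1}\log\Pi^{(N)}_X\to1$ in probability when $X\sim\Pi^{(N)}$. Fix $0<\alpha<1/2$ and $0<\varepsilon\le1/75$. Let $T_N$ be the least length of a level-$\alpha$ diagnostic with power at least $1-\alpha$ against all $(\tau_N,\varepsilon)$-distorted samplers satisfying $\mu\le3\Pi^{(N)}$. Then*
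$$T_N=\tau_N\exp\{(\tfrac23+o(1))h_N\}.$$

Appendix A proves Theorem 3.1 and Proposition 3.2. Appendix B proves Theorem 3.3 and Corollary 3.4.

### 3.4. Practical Considerations

The inputs $\tau$, $M$ and $\varepsilon$ affect only the power, so they can be guessed. Run the diagnostic for all $(\tau,M,\varepsilon)=(2^i,2^j,2^{-l})$ with $i,j,l\ge1$, at level $\alpha/\{5(ijl)^2\}$. These levels sum to less than $\alpha$, which bounds the probability of ever flagging a correct sampler. With probability at least $1-\alpha$, a $(\tau,\varepsilon)$-distorted sampler of size at most $M$ is flagged by time $\tau M^{2/3}$ multiplied by a polynomial in $\log(\tau M)$, $1/\alpha$ and $1/\varepsilon$.

A flag is evidence that the kernel is wrong. Slow mixing alone does not raise it, and the absence of a flag does not certify convergence.

One might be willing to flag slow correct samplers too. This does not avoid Theorem 3.1 if the diagnostic reads only visited weights and must work for every target. The correct runs in its proof are also runs of samplers that mix in $\tau$ steps for a restriction of $\Pi$.

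## 4. Illustration

Consider two clusters with known component densities and proportions. The $N$ labels are then independent under the posterior. Let $h_N$ be the sum of their entropies. The log-posterior has variance $O(N)$, so Corollary 3.4 applies whenever $h_N/\sqrt N\to\infty$. For $\tau=1$, the optimal run length is $e^{(2/3+o(1))h_N}$.

Now apply the Hotelling statistic of [1] to $K$ single states and a regeneration state, all fixed in advance. These may be the truly most probable states. Its covariance estimate is a sum of one rank-one matrix per tour, so inverting it requires $T\ge K$.

If $K\le e^{(1-\eta)h_N}$ for a fixed $\eta>0$, the monitored states have vanishing mass. Split the other states into two sets of nearly equal mass, and reweight them by factors tending to $1/2$ and $3/2$, preserving their total. Independent draws from the result form a distorted sampler. Yet the statistic has exactly the same law as under independent draws from $\Pi$. It therefore needs $T\ge e^{(1-o(1))h_N}$, whatever critical value is used.

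The table gives the comparison for a uniform target on $M$ states, with $\tau=1$, $\varepsilon=1/75$, fixed $\alpha<1/2$ and $M\to\infty$.

| Procedure | Run length for power $1-\alpha$ |
|---|---|
| Visit counts alone | No length suffices |
| Sequential test of [13] | At least $M^{2-o(1)}$ |
| Hotelling statistic on fixed single states [1] | At least $M^{1-o(1)}$ |
| Best possible diagnostic | $M^{2/3+o(1)}$ |

For the second row, the rejection threshold in Algorithm 1 of [13] is at least $M(M-1)$. Its statistic is at most $T\log M$, as one sees by inserting the kernel with uniform rows.

These comparisons concern diffuse posteriors. They do not affect the application in [1], where ten allocations carry about 80% of the mass.

## 5. Discussion

Relative frequencies can be checked long before most plausible allocations have been visited, with a level that holds for all correct Markov samplers. Against faulty samplers that mix in $\tau$ steps, the run length can be brought down to $\tau M^{2/3}$, apart from logarithms, and no further.

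We have not optimized the power of $L$. Whether any logarithmic factor is necessary remains open, as does the sharp dependence on $\varepsilon$. The proof of validity also uses the Markov property of the observed allocations. It does not cover adaptive samplers, or allocations that are only one coordinate of a larger chain.

## Appendix A. Proofs of Theorem 3.1 and Proposition 3.2

**Proof of Theorem 3.1.** Call $x$ *light* if $\Pi_x\le1/M$. We define two priors on multipliers $\xi_x$. Under both, $\xi_x=5/2$ for states that are not light, and the light multipliers are independent.

- Under prior 0, a light multiplier is $5/2$ with probability $4/5$, and $0$ otherwise.
- Under prior 1, it is $1$ or $3$ with equal probability.

Both laws have mean $2$ and second moment $5$. Let $\mu_x\propto\xi_x\Pi_x$, taking $\mu=\Pi$ if all multipliers vanish. Start from $\mu$. At each step make a fresh draw from $\mu$ with probability $p=\min(1,2/\tau)$, and otherwise stay in place.

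Under prior 0, $\mu$ is a normalized restriction of $\Pi$. Making the states outside its support absorbing gives a $\Pi$-reversible kernel. Mixing in an arbitrarily small probability of a draw from $\Pi$ makes it irreducible and aperiodic. By continuity, the run under prior 0 is flagged with probability at most $\alpha$.

Under prior 1, $\Pi/3\le\mu\le3\Pi$ and $(1-p)^\tau<1/4$. The $\Pi$-masses of $\{\xi=1\}$ and $\{\xi=3\}$ each have mean at least $1/4$ and variance at most $1/(4M)$. Both are at least $1/5$ except with probability $200/M$. Their $\mu$-masses are then at least $1/15$ and $1/5$, so the sampler is $(\tau,1/75)$-distorted.

It remains to compare the two laws of the run. Put $r=2T/\tau+\sqrt M$. Given $\xi$, draw independent counts $N_x\sim\mathrm{Poisson}(r\xi_x\Pi_x)$. Uniformly in $u\ge0$, a Poisson variable of mean $u$ takes the values $0$, $1$, $2$ and at least $3$ with probabilities
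$$1-u+\tfrac12u^2,\qquad u-u^2,\qquad \tfrac12u^2,\qquad 0,$$
up to errors $O(u^3)$. The first two moments of the multipliers agree. Hence the two laws of $(N_x)$ are within total variation distance
$$C\sum_{x\text{ light}}(r\Pi_x)^3\le Cr^3/M^2.$$

List the sampled points in random order. Given $\xi$ and their number, they are independent draws from $\mu$. The run can be generated from $1+\mathrm{Binomial}(T,p)$ such draws, a number whose mean and variance are at most $r$. Under either prior, $\sum_xN_x$ has mean at least $2r$ and variance at most $3r+r^2/M$. By Chebyshev's inequality, the list is too short with probability at most $5/\sqrt M$.

The laws of the run therefore differ by at most $C(T/\tau)^3/M^2+C/\sqrt M$. Averaging over the distorted samplers in prior 1 proves the theorem. $\square$

**Proof of Proposition 3.2.** For $T\le\sqrt M$, use Theorem 3.1 with $\tau=1$. Otherwise identify $S$ with the integers modulo $M$. Consider the walk from $0$ whose increments are geometric on $\{0,1,\dots\}$ with mean $M/\{2(T+1)\}$. This sampler is correct.

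The sum $J$ of its first $T+1$ increments has mean $M/2$ and variance $M/2+M^2/\{4(T+1)\}$. Thus $M/4\le J\le3M/4$ except with probability $C/\sqrt M$. Given such a $J$, all increment sequences with that sum are equally likely. The visit counts of $X_1,\dots,X_T$ are therefore uniform over the nonnegative integer vectors on $\{0,\dots,J\}$ with sum $T$.

By the Dirichlet integral, this is also the law of the counts of $T$ independent draws from $\mu_x=E_x/\sum_{j=0}^JE_j$, where the $E_x$ are independent standard exponentials. The $\mu$-masses of $\{x:E_x\ge2\}$ and $\{x:E_x\le1\}$ concentrate at $3e^{-2}$ and $1-2e^{-1}$. By Chebyshev's inequality they exceed $0.3$ and $0.2$ except with probability $C/M$. In that case $\mu$ gives a $(1,1/75)$-distorted sampler. Averaging finishes the proof. $\square$

## Appendix B. Proofs of Theorem 3.3 and Corollary 3.4

The constants $C,c$ below do not depend on $C_0$. For large $C_0$, the definitions give
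$$L^{21}\le n\le\bar M,\qquad 100\log n\le L,\qquad \delta\ge L^{-1/2}. \tag{3}$$
The number of scales is at most $C\varepsilon^{-3}\alpha^{-1/2}(\log M+L^{1/4})\le\alpha L/2$. At most $3kn$ retained states are used, so the length is at most $6\tau L^{39}M^{2/3}\le\tau M^{2/3}L^{40}$.

### B.1. Level

It suffices to show that one scale flags a correct sampler with probability at most $2/L$, given the pilot. The cells form a Markov chain $Y_1,Y_2,\dots$ with kernel
$$Q\big((x,j),(x',j')\big)=P^{\tau L}(x,x')\,\theta w_{(x',j')}/\pi_{x'},$$
and $wQ=w$. Hence $Q^*(y,x)=w_xQ(x,y)/w_y$ is a stochastic matrix. We write $\Pr_z$ and $\mathbb E_z$ for a fresh infinite $Q$-chain $(Z_t)$ started at $z$.

Let $G(y)=\sum_{t\ge0}\lambda^tQ^t(y,y)$. Call $y$ *sticky* if $G(y)>L^2$.

**Lemma B.1.** *The probability that (a) holds and some control is sticky is at most $1/L+e^{-L}$.*

*Proof.* Let $\sigma_j$ be the time of the $j$th return to $y$. The renewal identity gives $\mathbb E_y\lambda^{\sigma_1}=1-1/G(y)$. For sticky $y$, it follows that
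$$\Pr\nolimits_y(\sigma_L\le n)\ge\mathbb E_y\lambda^{\sigma_L}-\lambda^n\ge1-1/L-e^{-L}.$$
Apply this at the time of the first sticky control, which is a stopping time. Having $L$ returns within $n$ steps violates (a). $\square$

For a set $R$ of cells, let $\sigma_R$ be its hitting time, and define
$$g_{z,R}(y)=\mathbb E_z\sum_{t<\sigma_R}\lambda^t\,\mathbb I(Z_t=y),\qquad
\Gamma_z=\{y:g_{z,\emptyset}(y)\ge n^{-3}\}.$$
Since $\sum_yg_{z,R}(y)\le n$, we have $|\Gamma_z|\le n^4$. Call pair $i$ *$(z,R)$-steep* if
$$g_{z,R}(a_i)\ge(1+1/L)\{g_{z,R}(b_i)+n^{-3}\}.$$

The next lemma says that few pairs are steep. It applies the exponential martingale of Donsker and Varadhan [7] to the reversed chain, and is related in spirit to the local stationarity of [11].

**Lemma B.2.** *With probability at least $1-6/n$, the following holds simultaneously for all $z\in B$ and $R\subseteq\Gamma_z$. The number of $(z,R)$-steep pairs is at most $CL^3(1+|R|+J_R)$, where $J_R$ is the number of visits to $R$ during Step 2.*

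*Proof.* Condition on Step 1 and fix $z,R$. Write $g=g_{z,R}$ and
$$\varphi=\min(g/w,n)+n^{-3}\in[n^{-3},2n].$$
For $y\notin R$, we have $g(y)=\mathbb I(y=z)+\lambda(gQ)(y)$. Jensen's inequality then gives $Q^*\varphi(y)\le\varphi(y)/\lambda$. Consequently
$$\kappa(x,y)=\lambda\,(2n^4)^{-\mathbb I(y\in R)}\,\frac{\varphi(x)+\varphi(y)}{2\varphi(y)}$$
satisfies $\sum_xQ^*(y,x)\kappa(x,y)\le1$ for every $y$. Reversing each path shows that
$$\mathbb E_x\Big[\mathbb I(Z_s=y)\prod_{t=1}^s\kappa(Z_{t-1},Z_t)\Big]\le w_y/w_x. \tag{4}$$
The right side is at most $1$ when $x$ is full.

Let $\sigma$ be the time of the first control, and put $\Psi_s(z,R)=\prod_{t=1}^s\kappa(Y_{\sigma+t-1},Y_{\sigma+t})$. Take $\Psi_s=0$ if there is no control. Since $\sigma$ is a stopping time and controls are full, (4) gives
$$\mathbb E\sum_{z\in B}\sum_{R\subseteq\Gamma_z}\sum_{s=1}^{2n}n^{-4|R|}\,\Psi_s(z,R)\,\mathbb I(Y_{\sigma+s}\in B)\le 2n^3(1+n^{-4})^{n^4}\le6n^3.$$
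With probability at least $1-6/n$, the sum is at most $n^4$.

On this event, assume $m\ge3$, since otherwise there is nothing to prove. Let $y_0,\dots,y_s$ be the path from $b_1$ to $a_m\in B$. Then $\Psi_s\le n^{4+4|R|}$, and telescoping yields
$$\sum_{t=1}^s\log\frac{\varphi(y_{t-1})+\varphi(y_t)}{2\sqrt{\varphi(y_{t-1})\varphi(y_t)}}
\le\log\Psi_s+2n\log\frac1\lambda+(J_R+\tfrac12)\log(2n^4)
\le CL(1+|R|+J_R).$$

Every summand on the left is nonnegative. Since $w_{a_i}\le1=w_{b_i}$, a steep pair has $\varphi(a_i)\ge(1+1/L)\varphi(b_i)$, and so contributes at least $c/L^2$. All pairs except the first and last lie on the path. $\square$

Lemma B.2 compares expected numbers of visits. This is not yet enough, because these expectations could be dominated by rare trials that retrace Step 2. We limit the effect of such trials by killing the chain at a sparse random set of controls.

Let $\mathcal G$ be the event that (a) holds, no control is sticky, and the conclusion of Lemma B.2 holds. It is determined by the end of block $0$. Condition on a history in $\mathcal G$. Let $\mathcal R$ be the event that $Z_0,\dots,Z_{n-1}$ is regular, and call $z\in B$ *safe* if $\Pr_z(\mathcal R^c)\le L^{-14}$.

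**Lemma B.3.** *For every safe $z$, $\mathbb E_z[(H-H')\mathbb I_{\mathcal R}]\le CD/L$.*

*Proof.* Put $u_i=\mathbb E_z[V(a_i)\mathbb I_{\mathcal R}]$ and $v_i=\mathbb E_z[V(b_i)\mathbb I_{\mathcal R}]$. By (2), $\sum_iu_i\le D$ and $u_i\le D/L^6$. Call $i$ *bad* if $u_i\ge1/n$ and $v_i\le(1-4/L)u_i$. The other indices contribute at most $1+4D/L$ to $\sum_i(u_i-v_i)$.

Since $u_i\le n$, the bad indices fall into at most $L$ dyadic classes
$$I=\{i\text{ bad}:\gamma\le u_i<2\gamma\}.$$
It suffices to prove $\gamma|I|\le CD/L^2$ for each nonempty class.

Let $I'=\{i\in I:b_i\in\Gamma_z\}$. Select each index in $I'$ independently with probability $p=1/(20L^2D)$, and let $R$ be the set of selected controls. This randomization is used only in the proof. By (a), $J_R\le L|R|$. So for every outcome, at most $CL^4(1+|R|)$ pairs are $(z,R)$-steep.

*Visits to $a_i$.* We have $g_{z,R}(a_i)\ge u_i-\ell_i$, where
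$$\ell_i=\mathbb E_z\big[V(a_i)\,\mathbb I_{\mathcal R}\,\mathbb I(\sigma_R<n)\big].$$
A regular trial visits the controls of at most $LD$ indices. The mean of $\ell_i$ over the selection is therefore at most $pLDu_i=u_i/(20L)$. Thus $\ell_i\le u_i/L$ with probability at least $19/20$.

*Visits to $b_i$.* For $i\in I'$, set
$$e_i=\mathbb E_z\Big[\mathbb I_{\mathcal R^c}\sum_{t<\sigma_R}\lambda^t\,\mathbb I(Z_t=b_i)\Big],$$
and set $e_i=0$ on $I\setminus I'$. Since $\sum_{t\ge n}\lambda^t\le n^{-3}$, every $i\in I$ satisfies
$$g_{z,R}(b_i)\le v_i+e_i+n^{-3}.$$

Order the indices in $I'$ by the time at which $(Z_t)$ first visits their controls, breaking ties by index. Let $U_j$ be the total discounted number of visits to the $j$th control in this order, without killing. Put $U_j=0$ if there is no such control. Controls are not sticky, so the strong Markov property gives
$$\mathbb E_zU_j^2\le\max_i\,2\sum_{s\le t}\lambda^{s+t}Q^s(b_i,b_i)Q^{t-s}(b_i,b_i)\le2L^4.$$

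The $j$th control is visited before $\sigma_R$ only if none of the first $j$ indices is selected. The selection is independent of $(Z_t)$. By Cauchy–Schwarz, the mean of $\sum_ie_i$ is therefore at most
$$\sum_{j\ge1}(1-p)^j\,\mathbb E_z[U_j\mathbb I_{\mathcal R^c}]\le p^{-1}\sqrt2\,L^2L^{-7}\le30D/L^3.$$
On average, at most $30D/(\gamma L^2)$ indices have $e_i>\gamma/L$.

*Comparison.* If $i\in I$ has $\ell_i\le u_i/L$ and $e_i\le\gamma/L$, then
$$g_{z,R}(a_i)\ge(1-1/L)u_i,\qquad g_{z,R}(b_i)+n^{-3}\le(1-2/L)u_i.$$
Such a pair is steep. Averaging over the selection gives
$$\tfrac{19}{20}|I|-\frac{30D}{\gamma L^2}\le CL^4(1+p|I|).$$
Since $D\ge L^3$, we have $pL^4\le1/L$, and the last term can be absorbed on the left. Finally $\gamma\le D/L^6$, so $\gamma|I|\le CD/L^2$. $\square$

We can now bound the probability of a flag, given a history in $\mathcal G$. By the strong Markov property, the probability that at least $k/L$ trials start at unsafe cells and all of them are regular is at most
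$$(1-L^{-14})^{k/L}\le e^{-L}.$$

Let $\Delta_j=H-H'$ if trial $j$ exists, is regular and starts at a safe cell, and let $\Delta_j=0$ otherwise. Then $|\Delta_j|\le D$. By Lemma B.3, the conditional mean of $\Delta_j$ given the earlier blocks is at most $CD/L$.

If the run is flagged with fewer than $k/L$ unsafe starts, then $\sum_j\Delta_j\ge kD/\sqrt L-kD/L$. This exceeds the sum of the conditional means by at least $kD/(2\sqrt L)$. The corresponding martingale has variance at most $kD^2$, so this has probability at most $4L/k$.

Adding the exceptional probabilities from Lemmas B.1 and B.2 gives
$$1/L+2e^{-L}+6/n+4L/k\le2/L.$$
This proves the level.

### B.2. Power

Consider a $(\tau,\varepsilon)$-distorted sampler of size at most $M$. The first condition in (1) implies $\max_x\|P^{\tau L}(x,\cdot)-\mu\|_{\rm TV}\le2^{-L}$ [10, Section 4.5]. At a cost of $3kn2^{-L}\le1/L$ in probability, we may treat the retained states as independent draws from $\mu$. Below, *with high probability* means with probability $1-O(1/L)$.

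**A suitable scale.** Let $X\sim\mu$, and let $U$ be an independent uniform variable on $[0,1]$. Then $\mu\{f>f(X)\}+U\mu\{f=f(X)\}$ is uniform, so it lies in $[2\delta,5\delta]$ with probability $3\delta$. Also $\Pr(\mu_X<\delta/\bar M)\le2\delta$. With probability at least $1-\alpha/2$, some pilot state $x$ therefore satisfies
$$\mu\{f>f(x)\}\le5\delta,\qquad \mu\{f\ge f(x)\}\ge2\delta,\qquad \mu_x\ge\delta/\bar M.$$
One of its scales has $\delta/(2\bar M)<\theta f(x)\le\delta/\bar M$. Fix that scale.

The cells are now independent draws from a law $q$. A cell $y$ of state $x'$ has $q_y=\theta f(x')w_y$, and we discard cells with $q_y=0$. Let $F$ consist of the full cells of the states in $S_0$ with $f\le f(x)$. Each state has at most one cell that is not full, so
$$q(F)\ge1-7\delta,\qquad \max_{y\in F}q_y\le\delta/\bar M,\qquad q\{y:q_y\ge\delta/(2\bar M)\}\ge\delta/2. \tag{5}$$
For the last bound, the states in $S_0$ with $f\ge f(x)$ have mass at least $\delta$. At most $M$ of their cells have $q_y<\delta/(2\bar M)$.

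**Step 1.** Define, for $j=1,2$,
$$A_j=\sum_{y\in B}q_y^j,\qquad \bar A_j=\mathbb EA_j,\qquad A'_j=\sum_{y\notin B,\ y\text{ full}}q_y^j.$$
Let $\nu$ be the law proportional to $q_y(1-q_y)^n$, and put $\bar q=\sum_y\nu_yq_y$. On $F$ we have $\nu_y\ge(1-\delta)q_y$. By (1) and (5), independent draws $Y,Y'\sim\nu$ satisfy $q_Y\ge(1+\varepsilon)q_{Y'}$ with probability at least $(1-\delta)^2(\varepsilon-14\delta)\ge\varepsilon/2$.

On that event, one of $q_Y,q_{Y'}$ differs from $\bar q$ by at least $\varepsilon\bar q/3$. Hence
$$\operatorname{var}_\nu(q_Y)\ge\varepsilon^3\bar q^2/36\ge50\delta\bar q^2.$$
The function $r(u)=\{(1-u)^{-n}-1\}/u$ is increasing. So $q_Y$ and $r(q_Y)$ are nonnegatively correlated under the law proportional to $\nu_yq_y$, which gives
$$\rho:=\frac{\bar A_2}{\bar A_1}=\frac{\mathbb E_\nu[q_Y^2r(q_Y)]}{\mathbb E_\nu[q_Yr(q_Y)]}\ge\frac{\mathbb E_\nu q_Y^2}{\bar q}\ge(1+50\delta)\bar q. \tag{6}$$

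The indicators $\mathbb I(y\in B)$ are pairwise negatively correlated, and $u^j(1-u)^n\le n^{-j}$ for $j=1,2$. Thus $\operatorname{var}A_j\le n^{-j}\bar A_j$. By (3) and the last bound in (5),
$$n^j\bar A_j\ge\frac{\delta^3n^3}{16\bar M^2}\ge L^{19},\qquad j=1,2.$$
With high probability, therefore, $|A_j-\bar A_j|\le\delta\bar A_j$ for both $j$.

On this event, (5) and (6) give
$$A'_1\ge q(F)-n\delta/\bar M\ge1-8\delta,\qquad
A'_2\le\sum_yq_y^2-A_2\le\bar q+\delta\bar A_2\le(1-48\delta)\rho.$$
It follows that
$$A_1A'_2\le(1-30\delta)A_2A'_1. \tag{7}$$

With probability at least $1-n^{-2}$, the set $B$ also contains every cell with $q_y\ge3\log n/n$. Condition on a set $B$ with all these properties. Put $s=n\sqrt{A_2}\ge L^9$. Every cell then has $nq_y\le s$.

**Step 2.** Let $W=\sum_iq_{a_i}$ and $W'=\sum_iq_{b_i}$. Their means satisfy
$$\omega:=\mathbb EW=nA_2A'_1\ge s^2/(2n),\qquad \mathbb EW'=nA_1A'_2\le(1-30\delta)\omega,$$
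where the last inequality is (7). Each of $W,W'$ is a sum of $n$ independent terms in $[0,s/n]$, so each has variance at most $s\omega/n\le2\omega^2/s$. With high probability,
$$|W-\omega|\le\delta\omega,\qquad W'\le(1-29\delta)\omega. \tag{8}$$

We also need bounds on multiplicities. For an integer $J\ge24nq_y$, Chernoff's bound shows that $y$ occurs more than $J$ times in a given stretch of at most $4n$ draws with probability at most $4nq_y2^{-J}$. Take $J=L$ outside $B$ and $J=\lceil24s\rceil$ in $B$, and sum over cells and stretches. With high probability, the multiplicity condition in (a) holds, and no cell occurs more than $25s$ times in Step 2 or in any block.

**Step 3.** All trials exist except with probability $(k+1)e^{-nA_1}$. Condition on an outcome of Step 2 that satisfies (8) and its multiplicity bounds. Given the start of a trial, its remaining cells are independent draws from $q$.

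Put $\bar H=n\omega/L\ge s^2/(2L)$. Let $H''$ be the undiscounted version of $H'$, so that $H''\ge\#\{i:V(b_i)>0\}$. Each of $H,H',H''$ is a sum of independent terms in $[0,25s]$. We have $\sum_{t=1}^{n-1}\lambda^t=(n/L)(\lambda-\lambda^n)$, and the initial cell contributes at most $25s$ to $H$ and nothing to $H'$ or $H''$. Thus (8) gives
$$|\mathbb EH-\bar H|\le2\delta\bar H,\qquad \mathbb EH'\le(1-29\delta)\bar H,\qquad \mathbb EH''\le L\bar H.$$

By Bernstein's inequality,
$$|H-\bar H|\le3\delta\bar H,\qquad H'\le(1-28\delta)\bar H,\qquad H''\le(1+\delta)L\bar H,$$
except with probability $4e^{-c\delta^2\bar H/s}\le4e^{-cL^7}$. With high probability, these bounds hold in all $k+1$ trials.

In that case $|D-2\bar H|\le6\delta\bar H$. Hence $D\ge L^3$ and $V(a_i)\le25s\le D/L^6$, and trials $1,\dots,k$ are regular. Each of them has
$$H-H'\ge25\delta\bar H\ge D/\sqrt L,$$
so the run is flagged. The total failure probability is at most $\alpha/2+C/L\le\alpha$. This completes the proof of Theorem 3.3. $\square$

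**Proof of Corollary 3.4.** Fix $\eta\in(0,1)$. For large $N$, Theorem 3.1 applies with $M=\lfloor e^{(1-\eta)h_N}\rfloor$. It shows that $T_N/(\tau_NM^{2/3})$ is bounded away from zero.

For the upper bound, the set $S_0=\{x:\Pi^{(N)}_x\ge e^{-(1+\eta)h_N}\}$ has at most $e^{(1+\eta)h_N}$ states, and $\mu(S_0^c)\le3\Pi^{(N)}(S_0^c)\to0$. Apply Theorem 3.3, and let $\eta\to0$ in both bounds. $\square$

## References

1. M. Asgharian, M. Lysy and V. Partovi Nia. A convergence diagnostic for Bayesian clustering. arXiv:1712.02750.
2. T. Batu and C. L. Canonne. Generalized uniformity testing. arXiv:1708.04696.
3. Y. Cherapanamjeri and P. L. Bartlett. Testing Markov chains without hitting. arXiv:1902.01999.
4. M. Chikina, A. Frieze and W. Pegden. Assessing significance in a Markov chain without mixing. arXiv:1608.02014.
5. C. Daskalakis, N. Dikkala and N. Gravin. Testing symmetric Markov chains from a single trajectory. arXiv:1704.06850.
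6. I. Diakonikolas, D. M. Kane and A. Stewart. Sharp bounds for generalized uniformity testing. arXiv:1709.02087.
7. M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics* 28, 1975.
8. A. Gandy and J. Scott. Unit testing for MCMC and other Monte Carlo methods. arXiv:2001.06465.
9. O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *Electronic Colloquium on Computational Complexity*, 2016.
10. D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.
11. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.
12. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54, 2008.
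13. A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.
14. G. Wolfer and A. Kontorovich. Minimax testing of identity to a reference ergodic Markov chain. arXiv:1902.00080.
15. A. Zellner and C.-K. Min. Gibbs sampler convergence criteria. *Journal of the American Statistical Association* 90, 1995.
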